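# Finite Sample Analysis of Compartmental Systems Identification: A Sharp Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the identification of a sampled compartmental system, that is, a continuous-time Markov chain with leaks, having $n$ states, $p$ inputs and $m$ outputs. Its poles may be complex, its state matrix may be defective, and its rates are unrestricted. With $q=\min\{p,m\}$, we prove that the $k$-th singular value of its $K\times K$ block Hankel matrix is at most $\mathrm{poly}(n,K)\exp(-ck^2/(nq\log K))$, and that this exponent is attained up to a constant factor. As a result, once $T$ exceeds a fixed power of $n$, the largest number of poles recoverable from $T$ noisy samples is $\Theta(\min\{n,\sqrt{nq}\log T\})$. Moreover, near *every* such system, *any* estimator of all the poles needs $n^{-1}\exp(\Omega(\sqrt{n/q}))$ samples, even with adaptive inputs and known input and output matrices. These results follow from a two-sided theorem that bounds the singular values of a dissipative Krylov matrix in terms of matrix phases.

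**Index Terms.** System identification, compartmental systems, Hankel singular values, Fisher information matrix, sample complexity, matrix phases.

## I. Introduction

Finite sample guarantees for identifying a partially observed linear system depend on the conditioning of its Hankel, observability and controllability matrices [2], [3]. Bakshi et al. [3] show that poor conditioning forces a large sample size, and Tsiamis and Pappas [4] construct systems that are exponentially hard to learn. These results do not say which physical systems are hard.

Sun, Li and Mo [1] give a uniform answer for diagonal state matrices with real poles. Building on Beckermann and Townsend [5], they bound the smallest Hankel singular value by $\mathrm{poly}\cdot\exp(-cn/(q\log K))$. They also prove that unbiased pole estimation needs a number of samples superpolynomial in $n/(pm)$. Sun and Wang [6] apply the Hankel bound to the pole error of the Ho-Kalman algorithm, and Li et al. [7] obtain exponential hardness results for poles in a prescribed region. As [1] observes, its method needs such a region in order to treat complex poles, and in general none is available.

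A related literature bounds the singular values of Gramians [8]–[12]. The standard bounds control the norm of a rational function of the state matrix. They need a region containing the spectrum together with a bound on the eigenvector condition number, or a region containing the numerical range or a pseudospectrum; see [10].

Compartmental systems escape these bounds. They model transport of a conserved quantity along a directed network, as in advection and diffusion, tracer kinetics and Markov chains, and they are the original setting of identifiability theory [13]. Their poles can come within an angle $\pi/n$ of the imaginary axis [14], and their state matrix can be a single Jordan block. The theorem of Aldous and Shepp [15], that an absorption time of an $n$-state chain has coefficient of variation at least $n^{-1/2}$, hints at a square-root limit. To our knowledge, no uniform bound on their Hankel singular values or sample complexity has been published.

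The main contributions are as follows.

1. We bound the singular values of the Krylov matrix of any strictly dissipative matrix by its phases alone, and show that the bound is tight up to constants (Theorem 1).
2. We determine the slowest possible decay of the Hankel singular values of compartmental systems (Theorem 2), and bound the whole spectrum of their Fisher information matrix (Theorem 3).
3. We determine, up to a constant factor, how many poles $T$ samples can reveal (Theorem 4). We also prove a superpolynomial lower bound that holds near every compartmental system and for every estimator (Theorem 5).

Section II analyzes the Hankel matrix, Section III the Fisher information matrix, and Section IV the sample complexity. Section V gives the extremal example and Section VI concludes. The longer proofs are in the Appendix.

**Notations.** $\mathbf 1$ is the all-ones vector, and inequalities between vectors are entrywise. $\|X\|$ and $\|X\|_1$ are the spectral and nuclear norms. $\sigma_k(X)$ is the $k$-th largest singular value, taken to be zero beyond the rank. $\lambda_k(X)$ is the $k$-th largest eigenvalue of a Hermitian matrix. We write $\Re X=(X+X^*)/2$ and $\Im X=(X-X^*)/(2\mathrm i)$. The symbols $c,c'$ denote positive absolute constants that may change between statements, and $c_0$ is a sufficiently large absolute constant.

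## II. Analysis of Hankel Singular Values

Consider $\dot x=A_cx+B_cu$, sampled with a zero-order hold. Take the sampling period as the unit of time and put $\Phi(t)=\int_0^te^{sA_c}ds$. The sampled system is

$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+v_k,\qquad A=e^{A_c},\quad B=\Phi(1)B_c, \tag{1}$$

where $x_k\in\mathbb R^n$, $u_k\in\mathbb R^p$, and the $v_k\sim\mathcal N(0,I_m)$ are independent. Its Markov parameters and Hankel matrix are

$$G_j=CA^jB,\qquad H=[G_{i+j}]_{0\le i,j<K}.$$

**Assumption 1.** $A_c$ is *compartmental*: its off-diagonal entries (the flow rates) are nonnegative, and its column sums (the negatives of the leak rates) are nonpositive. The entries of $B_c$ and $C$ lie in $[-1,1]$. Also $n\ge3$ and $p,m\le n$.

Under Assumption 1, $e^{tA_c}$ is entrywise nonnegative with column sums at most $1$. The rates may be arbitrarily large or small, so the sampling period is unrestricted.

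### A. Dissipative Matrices

Let $S=\Re M\succ0$, and write the eigenvalues of $S^{-1/2}(\Im M)S^{-1/2}$ as $\tan\alpha_j$ with $|\alpha_j|<\pi/2$. Diagonalizing this Hermitian matrix gives

$$M=\mathcal T\,\mathrm{diag}(e^{\mathrm i\alpha_1},\dots,e^{\mathrm i\alpha_n})\,\mathcal T^* \tag{2}$$

with $\mathcal T$ invertible. The $\alpha_j$ are the *phases* of $M$ [16]. We call $\delta_j=\pi/2-|\alpha_j|$ the *damping angles*, and order them so that $\delta_1\le\dots\le\delta_n$.

**Theorem 1.** *Let $M\in\mathbb C^{n\times n}$ with $\Re M\succ0$, let $F\in\mathbb C^{n\times p}$ and let $0<\gamma\le1/2$. Put*

$$J=6+\log(1/\gamma),\qquad Z=e^{-\gamma I-M},\qquad \mathcal Q=[F\;\;ZF\;\;Z^2F\;\cdots].$$

*(a) For $1\le k\le n$,*

$$\sigma_k(\mathcal Q)\le2\exp\Big(-\frac{k\,\delta_{\lceil k/76\rceil}}{15\,pJ}\Big)\|\mathcal Q\|. \tag{3}$$

*(b) Suppose $n\ge3$, $\gamma\le n^{-2}$ and $p\le k\le n$. For any prescribed phases, there are $M$ with those phases and $F\ne0$ such that*

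$$\sigma_k(\mathcal Q)\ge\frac{c\sqrt\gamma}{n}\exp\Big(-\frac{c'k\,\delta_k}{pJ}\Big)\|\mathcal Q\|.$$

**Remark 1.** For Hermitian $M$ every $\delta_j$ equals $\pi/2$, and (3) has the order known from [5], [8]. A sector containing the numerical range records only $\delta_1$. In (3), a fixed fraction of the $k$ smallest angles is discarded, and neither $\|M\|$ nor the eigenvectors of $M$ appear.

### B. Compartmental Systems

For $0<\gamma\le1/2$, define

$$\xi=\gamma\int_0^\infty e^{-\gamma t}e^{tA_c}\mathbf 1\,dt,\qquad \Xi=\mathrm{diag}(\xi),\qquad M=\Xi^{-1/2}(\gamma I-A_c)\,\Xi^{1/2}. \tag{4}$$

The entries of $\xi$ are positive and sum to at most $n$.

**Lemma 1.** *The matrix $M$ in (4) satisfies $\Re M\succ0$ and $\delta_j\ge\pi j/(4n)$ for all $j$.*

*Proof.* Let $L=(\gamma I-A_c)\Xi=\Xi^{1/2}M\Xi^{1/2}$. Its off-diagonal entries are nonpositive, $L\mathbf 1=\gamma\mathbf 1$, and $\mathbf 1^\top L\ge\gamma\xi^\top$. Hence $L+L^\top$ is strictly diagonally dominant with positive diagonal, and $\Re M\succ0$.

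By the matrix-tree theorem (Fact 1 in the Appendix), $\det(L+xL^\top)$ has nonnegative coefficients as a polynomial in $x$. Polynomials of this form also occur in [19]. By (2), its $n$ roots are $-e^{2\mathrm i\alpha_j}$, and their arguments have absolute value $2\delta_j$. If $\delta_j\le\pi/4$, Obrechkoff's inequality (Fact 2) gives $j\le4\delta_jn/\pi$. If $\delta_j>\pi/4$, the claim is immediate. ∎

Theorem 1 and Lemma 1 lead to the central estimate of this paper.

**Theorem 2.** *(a) Under Assumption 1, for all $K\ge2$ and $k\ge1$,*

$$\sigma_k(H)\le220\,n\sqrt{pm}\,K^2\exp\Big(-\frac{k^2}{1500\,nq\,(6+\log K)}\Big). \tag{5}$$

*(b) Let $K\ge n^{c_0}$ and $q\le k\le n/3$. There is a system satisfying Assumption 1 whose minimal order $r$ lies in $[k,2k]$, whose $r$ poles are at least $1/K$ apart, and for which*

$$\sigma_k(H)\ge\sigma_r(H)\ge\frac cn\exp\Big(-\frac{c'k^2}{nq\log K}\Big). \tag{6}$$

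**Corollary 1.** *Let $n\ge3q$, $K\ge n^{c_0}$ and $0<\epsilon\le1/K$. Over all systems satisfying Assumption 1, the largest possible number of singular values of $H$ above $\epsilon$ is*

$$\Theta\Big(\min\Big\{n,\ \sqrt{nq\,\log K\,\log(1/\epsilon)}\Big\}\Big).$$

Taking $k=n$ in (5) gives $\sigma_n(H)\le\mathrm{poly}(n,K)\exp(-cn/(q\log K))$. This is the order that [1] obtains for real poles. The perturbation guarantee for the Ho-Kalman algorithm [2] requires the error in the Hankel matrix to be below a constant multiple of $\sigma_n(H)$. In this sense the algorithm is ill-conditioned on every compartmental system with $n/q$ large.

**Remark 2.** Positivity in discrete time does not suffice. The shift register with transfer function $z^{-n}$ has a nonnegative, substochastic state matrix, yet $\sigma_n(H)=1$ for $K\ge n$.

## III. Analysis of Fisher Information Matrix

### A. Problem Formulation

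**Assumption 2.** An *experiment* consists of $N$ trajectories $\{(u_k,y_{k+1})\}_{k=0}^{K-1}$, each starting from $x_0=0$, with $\|u_k\|\le1$. Each input may depend on all earlier data and on independent randomness. The number of samples is $NK$.

Let $\theta\in\mathbb R^d$ collect any $d$ of the flow and leak rates. The remaining rates and the matrices $B_c,C$ are known. Denote the Fisher information matrix of the experiment by $\mathbf I(\theta)$.

### B. Spectrum of the Fisher Information Matrix

**Theorem 3.** *Under Assumptions 1 and 2, for $K\ge2$ and $1\le k\le d$,*

$$\lambda_k(\mathbf I(\theta))\le N(nK)^{c'}\exp\Big(-\frac{c\,k^2}{n\,pm\,(p+m)\log K}\Big). \tag{7}$$

By the Cramér–Rao bound, a regular unbiased estimator of $\theta$ with covariance at most $I$ therefore requires

$$\log K\cdot\log(nNK)\ge\frac{c\,d^2}{n\,pm\,(p+m)}.$$

A connected network has at least $n-1$ flow rates. With one input and one output, however, only $O(\sqrt n\log(nNK))$ eigenvalues of $\mathbf I(\theta)$ exceed $1$, whatever the topology.

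**Remark 3.** For $d=n$ and bounded $p,m$, the exponent in (7) has the same order as the one in [1]. For diagonal systems with many inputs and outputs, the exponent in [1] is better by a factor $p+m$.

## IV. Analysis of Sample Complexity

We now drop the restriction to unbiased estimators. The first result determines how many poles the data can reveal.

**Theorem 4.** *(a) Let Assumption 1 hold and let $T\ge n$. There is an asymptotically stable linear system of order*

$$r\le\min\{n,\ c'\sqrt{nq}\,\log T\}$$

*with the following property. In every experiment with at most $T$ samples, the law of its data is within total variation distance $1/T$ of the law under (1).*

*(b) Let $n\ge3q$ and $T\ge n^{c'}$. There is a system satisfying Assumption 1 with minimal order*

$$r\ge c\min\{n,\ \sqrt{nq}\,\log T\}$$

*whose poles are at least $T^{-1/22}$ apart and can all be recovered. Specifically, the Ho-Kalman algorithm of order $r$, applied to at most $T$ samples of pulse responses, finds each pole to within $T^{-1/8}$, with overall probability at least $0.99$.*

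Any stable system of order $n-r$ with small enough gain can be added in parallel to the model in (a). The data are thus consistent with models of order $n$ in which $n-r$ poles are placed arbitrarily. These models need not be compartmental. The next theorem shows that knowing the system to be compartmental does not remove the obstruction.

**Theorem 5.** *Let Assumption 1 hold, let $0<\varrho\le1$, and suppose that*

$$n\ge c'q\log^2(nT).$$

*There are compartmental matrices $A^{(1)},A^{(2)}$ with $\|A^{(i)}-A_c\|\le\varrho$ for which the following holds. Take any experiment with at most $T$ samples and any estimator, which may know $B_c$ and $C$. For at least one $i$, when the true matrix is $A^{(i)}$, the estimator misses the mean continuous-time pole $\mathrm{tr}(A^{(i)})/n$ by at least $\varrho/(12n)$ with probability at least $1/3$.*

Estimating every pole to a given accuracy also estimates their mean to that accuracy. Taking $\varrho=1/\mathrm{poly}(n)$, we see that pole identification to the corresponding inverse polynomial accuracy requires

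$$T\ge n^{-1}\exp\big(c\sqrt{n/q}\big)$$

in a neighborhood of every compartmental system. Conversely, by Theorem 4(b), $\log T=O(\sqrt{n/q}+\log n)$ suffices to recover $cn$ poles of some system.

## V. Extremal Example

We prove Theorem 2(b) using a bank of directed rings. Put

$$g=\lceil k/(2q)\rceil,\qquad h=\lfloor n/(qg)\rfloor,\qquad \gamma=K^{-1/2},\qquad \tau=\frac{\log(1/\gamma)}{2g}.$$

Then $qg\le k$, $h\ge3$ and $g/h\le2k^2/(nq)$.

For $0\le a<q$ and $0\le i<g$, take a ring of $h$ compartments with generator $\vartheta_{ai}(P-I)$, where $P$ is the cyclic shift. Choose $\vartheta_{ai}>0$ so that

$$\mu_{ai}=\vartheta_{ai}(1-e^{2\pi\mathrm i/h})\quad\text{has modulus}\quad e^{-(i+a/q)\tau}.$$

Note that $\mathrm{Re}\,\mu_{ai}=|\mu_{ai}|\sin(\pi/h)$. Couple this ring to input $a$ and output $a$ through the vector $f=(\cos(2\pi j/h))_{0\le j<h}$. Leave all other compartments, inputs and outputs disconnected.

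Since $f$ is the average of two conjugate eigenvectors of $P$, the only nonzero entries of $G_j$ are

$$(G_j)_{aa}=\sum_{\mu}\frac h4\,\frac{1-e^{-\mu}}{\mu}\,e^{-j\mu},\qquad \mu\in\{\mu_{ai},\bar\mu_{ai}:0\le i<g\}.$$

Because $|\mu|\le1$, each coefficient has modulus between $\frac34(3-e)>\frac15$ and $n$. The $2gq$ numbers $\mu$ are at least $\sqrt\gamma/n$ apart. The distance estimate in the proof of Lemma 4 below then shows that the poles $e^{-\mu}$ are at least $\sqrt\gamma/(6n)\ge1/K$ apart. So the minimal order is $r=2gq\in[k,2k]$.

Up to permutations and zero blocks, $H$ is a direct sum of $q$ matrices $VDV^\top$. Here $V=[e^{-j\mu}]_{0\le j<K,\,\mu}$, and $D$ is the diagonal matrix of the coefficients. Multiplying row $j$ of $V$ by $e^{-\gamma j}$ cannot increase its singular values. Comparing the result with the infinite matrix of Lemma 4 gives

$$\sigma_{2g}(V)^2\ge\frac cn\exp\Big(-\frac{c'g}{h\log K}\Big)-n\sqrt K\,e^{-2\sqrt K}.$$

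For $K\ge n^{c_0}$ the second term is at most half the first. Since $\sigma_{2g}(VDV^\top)\ge\sigma_{2g}(V)^2/5$, inequality (6) follows. ∎

**Remark 4.** Replacing $f$ by $(\mathbf 1+f)/2$ makes $B_c$ and $C$ nonnegative. This changes $H$ only by a factor $1/4$ and an added matrix of rank $q$.

## VI. Conclusion

The identification barrier of [1] holds for all compartmental systems, with complex poles allowed, and for all estimators. Before the barrier is reached, the number of recoverable poles obeys a sharp square-root law. The numerical constants have not been optimized, and the results concern orders of growth. We have not shown that the dependence on $p$ and $m$ in Theorem 3 is optimal, and we have not treated process noise.

## Appendix

### A. Preliminaries

We use the following classical results.

**Fact 1** (matrix-tree theorem [17]). The determinant of a matrix with off-diagonal entries $-a_{ij}$ and row sums $r_i$ is a polynomial in the $a_{ij}$ and $r_i$ with nonnegative coefficients.

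**Fact 2** (Obrechkoff [18]). For $0\le\phi\le\pi/2$, a polynomial of degree $n$ with nonnegative coefficients has at most $2\phi n/\pi$ nonzero roots with $|\arg x|\le\phi$.

**Fact 3** (Horn [20]). The $k$-th exterior power satisfies $\|\wedge^kX\|=\prod_{i\le k}\sigma_i(X)$, and this quantity is submultiplicative in $X$.

**Fact 4** (Rellich [21]). A Hermitian matrix depending analytically on one real parameter has analytic eigenvalues and an analytic orthonormal eigenbasis.

**Lemma 2.** *Let $\Re X\succ0$, $\operatorname{rank}\Im X\le\nu$ and $R(\omega)=(\omega I+X)^{-1}$. Then $\|\Im R(\omega)\|_1$ is nonincreasing on $\omega\ge0$, and*

$$\int_0^\infty\|\Im R(\omega)\|_1\,d\omega\le\frac{\pi\nu}2 .$$

*Proof.* We have $\Im R=-R^*(\Im X)R$. For $\omega'\ge\omega$, write $R(\omega')=R(\omega)Y$ with $Y=(\omega I+X)R(\omega')$. Since $\Re X\succ0$, we have $\|Y\|\le1$. Monotonicity follows from $\Im R(\omega')=Y^*(\Im R(\omega))Y$.

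Let $S_\omega=\omega I+\Re X$. Apply Fact 4 to $S_\omega^{-1/2}(\Im X)S_\omega^{-1/2}$. This gives analytic real $\kappa_j(\omega)$ and an analytic basis $x_j(\omega)$, orthonormal with respect to $S_\omega$, with $(\Im X)x_j=\kappa_jS_\omega x_j$. Differentiating this equation and multiplying by $x_j^*$ yields $\kappa_j'=-\kappa_j\|x_j\|^2$. In particular, $\kappa_j$ never changes sign. Since $R=\sum_jx_jx_j^*/(1+\mathrm i\kappa_j)$,

$$\|\Im R\|_1\le\sum_j\frac{|\kappa_j|\,\|x_j\|^2}{1+\kappa_j^2}=-\frac d{d\omega}\sum_j\arctan|\kappa_j| .$$

At most $\nu$ of the $\kappa_j(0)$ are nonzero, so integration completes the proof. ∎

For $0<\gamma\le1/2$ and $l\ge0$, let $\omega_l=4^l\gamma/16$, and define the Blaschke product

$$b(z)=z\prod_{l:\,\omega_l<8}\frac{z-e^{-\omega_l}}{1-e^{-\omega_l}z}.$$

Its degree is $1+\lceil\log_4(128/\gamma)\rceil\le J$. Each factor maps contractions to contractions, so $\|b(e^{-X})\|\le1$ whenever $\Re X\succeq0$.

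**Lemma 3.** *If $\Re X\succeq\gamma I$ and $\operatorname{rank}\Im X\le\nu$, then at most $38\nu$ singular values of $b(e^{-X})$ exceed $4/5$.*

*Proof.* **Step 1.** Let $S=\Re X$, $R_l=R(\omega_l)$ and $P_l=\omega_lR_l$. Then $\|P_0\|\le1/17$, $P_l\to I$, and

$$P_{l+1}-P_l=3\omega_lR_{l+1}XR_l .$$

Using $XR_l=R_lX=I-P_l$, we obtain

$$2R_{l+1}XR_l=R_l+R_{l+1}(I-5P_l),\qquad 2R_{l+1}^*SR_l=R_l+R_{l+1}^*(I-5P_l).$$

Subtracting these identities and summing over $l$ gives

$$I-P_0=\sum_{l\ge0}3\omega_lR_{l+1}^*SR_l+E,\qquad E=\mathrm i\sum_{l\ge0}(\omega_{l+1}-\omega_l)(\Im R_{l+1})(I-5P_l). \tag{8}$$

The Cayley transform $2P_l-I$ is a contraction, so $\|I-5P_l\|\le4$. Both parts of Lemma 2 now give $\|E\|_1\le2\pi\nu$. Hence there is a subspace of codimension at most $12\pi\nu\le38\nu$ on which $\|Ev\|\le\|v\|/6$.

Fix a unit vector $v$ in this subspace and put $w_l=2\sqrt{\omega_l}\,S^{1/2}R_lv$. By (8) and the Cauchy–Schwarz inequality,

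$$\frac34\le1-\frac1{17}-\frac16\le\frac38\sum_l|w_{l+1}^*w_l|\le\frac38\sum_l\|w_l\|^2 .$$

Thus $\sum_l\|w_l\|^2\ge2$.

**Step 2.** Let $y(t)=(2S)^{1/2}e^{-tX}v$. Since $\|y(t)\|^2=-\frac d{dt}\|e^{-tX}v\|^2$, the map $v\mapsto y$ is an isometry into $L^2(\mathbb R_+;\mathbb C^n)$. With $\psi_l(t)=\sqrt{2\omega_l}\,e^{-\omega_lt}$, we have $w_l=\int\psi_ly$.

For $l\ne l'$ we have $0<\int\psi_l\psi_{l'}\le2^{1-|l-l'|}$. So the Gram matrix of the $\psi_l$ has row sums at most $5$, and the map $y\mapsto(\int\psi_ly)_l$ has norm at most $\sqrt5$.

Let $(\mathcal Uy)(t)=y(t+1)$. The adjoint $\mathcal U^*$ is an isometry, and hence so is $b(\mathcal U)^*=b(\mathcal U^*)$. Split $y=y_0+y_1$, with $y_0$ in the kernel of $b(\mathcal U)$ and $y_1$ orthogonal to that kernel. The map $v\mapsto y$ intertwines $e^{-X}$ with $\mathcal U$, so

$$\|y_1\|=\|b(\mathcal U)y\|=\|b(e^{-X})v\|.$$

If $\omega_l<8$, the kernel contains $\psi_l$ times any constant vector, so $\int\psi_ly_1=0$. The kernel also contains every function supported in $[0,1]$. Hence $y_1$ vanishes on $[0,1]$, and $\|\int\psi_ly_1\|\le e^{-\omega_l}$ for the remaining $l$. Therefore

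$$\sqrt2\le\sqrt5\,\|y_0\|+\Big(\sum_{\omega_l\ge8}e^{-2\omega_l}\Big)^{1/2}\le\sqrt5\,\|y_0\|+0.01 .$$

This gives $\|y_0\|\ge3/5$, and so $\|b(e^{-X})v\|\le4/5$. The min-max principle completes the proof. ∎

**Lemma 4.** *Let $n\ge3$, $0<\gamma\le n^{-2}$, $1\le g\le n$ and $\tau=\log(1/\gamma)/(2g)$. Take at most $g$ complex numbers $\mu$ with $0\le\mathrm{Re}\,\mu\le\delta|\mu|$, whose moduli lie in $[\sqrt\gamma,1]$ and form a geometric progression of ratio $e^{-\tau}$. If $\delta\le\sqrt3/2$, their conjugates may be adjoined. Then $V=[e^{-j(\gamma+\mu)}]_{j\ge0,\,\mu}$ satisfies*

$$\|Vx\|^2\ge\frac cn\exp\Big(-\frac{c'g\delta}{\log(1/\gamma)}\Big)\|x\|^2\quad\text{for all }x.$$

*Proof.* Write $z_\mu=e^{-\gamma-\mu}$, and let $b_\mu$ be the Blaschke product with zeros $z_{\mu'}$, $\mu'\ne\mu$. Its Taylor coefficients form a unit vector, and pairing that vector with $Vx$ gives $\|Vx\|\ge|x_\mu|\,|b_\mu(z_\mu)|$. Moreover,

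$$|b_\mu(z_\mu)|^{-2}=\prod_{\mu'\ne\mu}\Big(1+\frac{(1-|z_\mu|^2)(1-|z_{\mu'}|^2)}{|z_\mu-z_{\mu'}|^2}\Big).$$

Put $s=\delta+\sqrt\gamma$, so that $1-|z_\mu|^2\le2s|\mu|$. On the right half of the unit disc, $\mathrm{Re}\,e^{-\gamma-\zeta}\ge e^{-10/9}\cos1>1/6$. Integrating along a segment gives $|z_\mu-z_{\mu'}|\ge|\mu-\mu'|/6$.

If the two moduli are $j\ge1$ steps apart, then $|\mu-\mu'|\ge j\tau\sqrt{|\mu\mu'|}$, and each $j$ occurs at most four times. If $\mu'=\bar\mu$, then $|\mu-\mu'|\ge|\mu|$, and the factor is at most $210$. Using $\prod_{j\ge1}(1+t^2/j^2)\le e^{\pi t}$, we get

$$|b_\mu(z_\mu)|^{-2}\le210\prod_{j\ge1}\Big(1+\frac{144s^2}{j^2\tau^2}\Big)^4\le210\,e^{48\pi s/\tau}.$$

Finally, $s/\tau\le2g\delta/\log(1/\gamma)+1$, and some $\mu$ has $|x_\mu|^2\ge\|x\|^2/(2n)$. ∎

### B. Proof of Theorem 1

**Step 1: interpolation in the phases.** We claim that for $1\le j,\ell\le n$,

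$$\|\wedge^\ell b(Z)\|\le(4/5)^{(2\delta_j/\pi)(\ell-38(j-1))}. \tag{9}$$

Put $\beta=1-2\delta_j/\pi$, so that $|\alpha_i|\le\beta\pi/2$ for $i\ge j$. If $\beta=0$, then $\operatorname{rank}\Im M\le j-1$, and (9) follows from Lemma 3. Otherwise, using (2), define

$$X(z)=\gamma I+\mathcal T\,\mathrm{diag}\big(e^{\mathrm i\alpha_1},\dots,e^{\mathrm i\alpha_{j-1}},\,e^{\mathrm i\alpha_jz/\beta},\dots,e^{\mathrm i\alpha_nz/\beta}\big)\,\mathcal T^* .$$

On the strip $0\le\mathrm{Re}\,z\le1$, all the diagonal entries have nonnegative real part, so $\Re X(z)\succeq\gamma I$. Thus $\wedge^\ell b(e^{-X(z)})$ is analytic there, with norm at most $1$.

On the line $\mathrm{Re}\,z=0$, the entries with index $i\ge j$ are real, so $\operatorname{rank}\Im X(z)\le j-1$. By Lemma 3, the norm on this line is at most $(4/5)^{\ell-38(j-1)}$. Since $X(\beta)=\gamma I+M$, Hadamard's three-lines theorem gives (9).

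**Step 2: from exterior powers to singular values.** The Gramian $W=\mathcal Q\mathcal Q^*$ satisfies $W-ZWZ^*=FF^*$. For a factor $\varphi(z)=(z-a)/(1-az)$ of $b$, this gives the standard low-rank identity (compare [8], [10])

$$W-\varphi(Z)W\varphi(Z)^*=(1-a^2)(I-aZ)^{-1}FF^*(I-aZ^*)^{-1}.$$

Telescoping over the factors shows that $W-b(Z)Wb(Z)^*$ has rank at most $\rho=p\deg b\le pJ$.

Write $s_i=\sigma_i(\mathcal Q)$. Weyl's inequality gives $s_{i+\rho}\le\sigma_i(b(Z)W^{1/2})$. By Fact 3,

$$\prod_{i\le\ell}s_{i+\rho}\le\|\wedge^\ell b(Z)\|\prod_{i\le\ell}s_i .$$

Suppose $s_{\ell+\rho}>0$. Multiply by $s_1\cdots s_\rho$ and cancel $s_1\cdots s_\ell$ to obtain

$$s_{\ell+\rho}^{\,\rho}\le\prod_{i=\ell+1}^{\ell+\rho}s_i\le\|\wedge^\ell b(Z)\|\,s_1^{\,\rho}. \tag{10}$$

The outer inequality is trivial if $s_{\ell+\rho}=0$.

For $k>\rho$, take $\ell=k-\rho$ and $j=\lceil k/76\rceil$, so that $38(j-1)\le k/2$. Then (9) and (10) give

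$$s_k\le\tfrac54\,(4/5)^{k\delta_j/(\pi\rho)}s_1 .$$

For $k\le\rho$ this bound is trivial. Since $\log(5/4)/\pi>1/15$, part (a) follows.

**Step 3: tightness.** Take $M$ diagonal with the prescribed phases. Divide the indices $1,\dots,k$ into $p$ groups of size at most $g=\lceil k/p\rceil\le2k/p$. In each group, give the diagonal entries the moduli $1,e^{-\tau},e^{-2\tau},\dots$ of Lemma 4. Let the columns of $F$ be the indicator vectors of the groups.

Then $W$ is block diagonal, and Lemma 4 applies to each of the $p$ blocks with $\delta=\sin\delta_k$. Since $\|\mathcal Q\|^2\le n/\gamma$ and $J\le4\log(1/\gamma)$, part (b) follows. ∎

### C. Proofs of Theorem 2(a) and Corollary 1

Take $M$ from (4), and put

$$Z=e^{-\gamma I-M}=e^{-2\gamma}\,\Xi^{-1/2}A\,\Xi^{1/2},\qquad \tilde B=\Xi^{-1/2}B,\qquad \tilde C=C\,\Xi^{1/2}.$$

Then $\|Z\|\le e^{-\gamma}$ and $\tilde CZ^j\tilde B=e^{-2\gamma j}G_j$. By the definition of $\xi$,

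$$\Phi(1)\mathbf 1\le2\xi/\gamma. \tag{11}$$

Bounding spectral norms by Frobenius norms, we get $\|\tilde B\|\le2\sqrt{np}/\gamma$ and $\|\tilde C\|\le\sqrt{nm}$.

Let $\tilde Q$ and $\tilde O$ be the infinite controllability and observability matrices of $(Z,\tilde B,\tilde C)$. Since $\sum_je^{-2\gamma j}\le1/\gamma$,

$$\|\tilde Q\|\le2\sqrt{np}\,\gamma^{-3/2},\qquad \|\tilde O\|\le\sqrt{nm}\,\gamma^{-1/2}.$$

The matrices $M$ and $M^\top$ have the same damping angles. Theorem 1(a) and Lemma 1 therefore give, for every $k\ge1$,

$$\sigma_k(\tilde Q)\le2e^{-k^2/(1500npJ)}\|\tilde Q\|,\qquad \sigma_k(\tilde O)\le2e^{-k^2/(1500nmJ)}\|\tilde O\|. \tag{12}$$

Now set $\gamma=1/K$. The matrix $H$ is a submatrix of $\tilde O\tilde Q$, multiplied on each side by a diagonal matrix of norm at most $e^2$. As $4e^4<220$, inequality (5) follows.

For Corollary 1, the prefactor in (5) is at most $K^3\le\epsilon^{-3}$. So $\sigma_k(H)>\epsilon$ forces $k\le n$ and $k^2\le c'nq\log K\log(1/\epsilon)$. In the other direction, the prefactor in (6) is at least $K^{-1/2}\ge\sqrt\epsilon$. So (6) exceeds $\epsilon$ whenever $q\le k\le n/3$ and $k^2\le cnq\log K\log(1/\epsilon)$. For large $c_0$ this range contains $k=q$, and its largest integer has the claimed order. ∎

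We record a standard consequence for later use. Let $V$ contain the first $r\le n$ left singular vectors of $\tilde Q$, and put $A_1=V^\top ZV$ and $B_1=V^\top\tilde B$. Then

$$\|Z^j\tilde B-VA_1^jB_1\|\le(j+1)\,\sigma_{r+1}(\tilde Q). \tag{13}$$

Indeed, the error $E_j$ satisfies $E_0=(I-VV^\top)\tilde B$ and $E_{j+1}=(I-VV^\top)Z^{j+1}\tilde B+VV^\top ZE_j$. By transposition, the first $r$ right singular vectors $U$ of $\tilde O$ give $A_2=U^\top ZU$ and $C_2=\tilde CU$ with

$$\|\tilde CZ^j-C_2A_2^jU^\top\|\le(j+1)\,\sigma_{r+1}(\tilde O). \tag{14}$$

### D. Proof of Theorem 3

Fix a unit vector $\eta\in\mathbb R^d$, and let a dot denote the derivative in the direction $\eta$. The rule for choosing inputs does not depend on $\theta$. Hence the score is a sum of martingale differences of the form $v_t^\top\sum_{j<t}\dot G_ju_{t-1-j}$, and

$$\eta^\top\mathbf I(\theta)\eta\le NK^3\max_{j<K}\|\dot G_j\|^2. \tag{15}$$

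The entries of $\dot A_c$ have modulus at most $n$, and

$$\dot A=\int_0^1e^{(1-s)A_c}\dot A_ce^{sA_c}ds,\qquad \dot B=\int_0^1e^{(1-s)A_c}\dot A_c\Phi(s)B_c\,ds .$$

Take $\gamma=1/K$. By (11), the entries in row $i$ of both matrices have modulus at most $2n^2\xi_i/\gamma$. So $X=e^{-2\gamma}\Xi^{-1/2}\dot A\,\Xi^{1/2}$ and $Y=\Xi^{-1/2}\dot B$ have norms at most $(nK)^{c'}$. They depend linearly on $\eta$, and

$$e^{-2\gamma j}\dot G_j=\sum_{i<j}\tilde CZ^{j-1-i}XZ^i\tilde B+\tilde CZ^jY .$$

Apply (13) with $r_1=\min\{n,\lfloor(k-1)/(2m)\rfloor\}$ and (14) with $r_2=\min\{n,\lfloor(k-1)/(2p)\rfloor\}$. For $j<K$, the right side differs from

$$\Gamma_j=\sum_{i<j}C_2A_2^{j-1-i}X'A_1^iB_1+C_2A_2^jY',\qquad X'=U^\top XV,\quad Y'=U^\top Y,$$

by at most $(nK)^{c'}(\sigma_{r_1+1}(\tilde Q)+\sigma_{r_2+1}(\tilde O))$. By (12), this error is at most

$$(nK)^{c'}\exp\Big(-\frac{k^2}{6000\,npm(p+m)J}\Big). \tag{16}$$

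We claim that the linear map $(X',Y')\mapsto(\Gamma_j)_{j<K}$ has rank at most $mr_1+pr_2\le k-1$. If $A_1$ and $A_2$ have disjoint spectra, write $X'=A_2D-DA_1$. The sum telescopes, and

$$\Gamma_j=C_2A_2^j(DB_1+Y')-(C_2D)A_1^jB_1 .$$

The two bracketed matrices have $pr_2$ and $mr_1$ entries, which proves the claim in this case. The general case follows by perturbing $A_1$, since rank is lower semicontinuous.

Thus all $\Gamma_j$ vanish for $\eta$ in a subspace of codimension at most $k-1$. Combining (15), (16) and the min-max principle gives (7). ∎

### E. Proof of Theorem 4

Consider two systems with Markov parameters $G_j$ and $G_j'$, and an experiment with at most $T$ samples. By the chain rule, the relative entropy between the two laws of the data is at most $\frac12T^3\max_{j<T}\|G_j-G_j'\|^2$. Pinsker's inequality gives

$$d_{\rm TV}\le\tfrac12T^{3/2}\max_{j<T}\|G_j-G_j'\|. \tag{17}$$

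**(a)** Suppose $q=p$; otherwise use (14) in place of (13). Take $\gamma=T^{-7}$ and the model $(A_1,B_1,\tilde CV)$ of order $r$. It is asymptotically stable because $\|A_1\|\le e^{-\gamma}$. Since $\|G_j\|\le n^2\le T^2$, for $j<T$ we have

$$\|G_j-\tilde CVA_1^jB_1\|\le2\gamma T^3+T^2\sigma_{r+1}(\tilde Q).$$

Here $J=6+7\log T$. By (12), the right side is at most $3T^{-4}$ for $r=\min\{n,\lfloor c'\sqrt{nq}\log T\rfloor\}$. Now apply (17).

**(b)** Let $K=\lfloor T^{1/22}\rfloor$. As in Corollary 1, the system of Section V can be chosen with $r\ge c\min\{n,\sqrt{nq}\log T\}$ and $\sigma_r(H)\ge1/K$. Its poles are at least $1/K\ge T^{-1/22}$ apart.

For each input, average $K^{20}$ pulse responses of length $2K$. This uses at most $T$ samples. Form the estimates $\hat H$ and $\hat H^+$ of $H$ and $H^+=[G_{i+j+1}]_{0\le i,j<K}$. Each has expected squared Frobenius error $pmK^{-18}\le K^{-17}$. By Markov's inequality, both errors are at most $K^{-8}$ with probability at least $1-2/K\ge0.99$.

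In modal coordinates, $H=OQ$ and $H^+=O\Lambda Q$, where $\Lambda$ is the $r\times r$ diagonal matrix of poles and $\|O\|\|Q\|\le n^2K\le K^2$. Let $U\Sigma V^\top$ now denote the rank-$r$ truncated SVD of $\hat H$. The Ho-Kalman pole estimates are the eigenvalues of the pencil $U^\top\hat H^+V-z\Sigma$.

Put $O'=U^\top O$ and $Q'=QV$. Then $\sigma_r(O'Q')\ge K^{-1}-2K^{-8}\ge1/(2K)$. Since $O'^{-1}=Q'(O'Q')^{-1}$ and $Q'^{-1}=(O'Q')^{-1}O'$, we obtain $\|O'^{-1}\|\|Q'^{-1}\|\le4K^4$. The pencil therefore equals

$$O'\big(\Lambda+E_1-z(I+E_0)\big)Q',\qquad \|E_0\|,\|E_1\|\le4K^{-4}.$$

Its eigenvalues are those of $\Lambda+E$, where $E=(I+E_0)^{-1}(E_1-E_0\Lambda)$ has norm at most $16K^{-4}$. The discs of this radius about the poles are disjoint. By the Bauer–Fike theorem and continuity of eigenvalues, each disc contains exactly one estimate. Finally, $16K^{-4}\le T^{-1/8}$. ∎

### F. Proof of Theorem 5

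As in [3], we perturb the system along weakly controllable or weakly observable directions. Let $\varepsilon=\varrho/(3n)$ and

$$A^{(1)}=A_c+\varepsilon(\mathbf 1\mathbf 1^\top-2nI),\qquad A^{(2)}=A^{(1)}-\varepsilon\Pi,$$

where $\Pi$ is a real orthogonal projection of rank at least $n/2$, chosen below. The entries of $\Pi$ have modulus at most $1$, and its column sums have modulus at most $\sqrt n$. Hence both matrices are compartmental and lie within $\varrho$ of $A_c$. Their mean poles differ by at least $\varepsilon/2$.

Write $\Phi_i(t)=\int_0^te^{sA^{(i)}}ds$, $T_0=nT$ and $D=T_0^{10}$. Apply the construction of Appendix C to the compartmental system $(A^{(1)}/D,B_c,C)$, with $\gamma=1/(T_0D)$. Put $\Psi=D\,\Xi^{-1/2}\Phi_1(1/D)$. Then $\tilde B=\Psi B_c$, and $\|\Psi\|\le2n/\gamma$ by (11). Moreover,

$$\Phi_1(j/D)=\frac1D\,\Xi^{1/2}\sum_{i<j}e^{2\gamma i}Z^i\Psi .$$

Take $r=\lfloor n/2\rfloor$, and take $V,U$ as in (13) and (14). There are two cases.

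- If $q=p$, let $\Pi$ project onto the orthogonal complement of the range of $\Xi^{1/2}V$. For $j\le TD$, we then have $\|\Pi\Phi_1(j/D)B_c\|\le e^2T\sqrt n\,\sigma_{r+1}(\tilde Q)$.
- If $q=m$, let $\Pi$ project onto the kernel of $U^\top\Psi$. For $j\le TD$, we then have $\|C\Phi_1(j/D)\Pi\|\le e^2T\|\Psi\|\,\sigma_{r+1}(\tilde O)$.

Here $J=O(\log T_0)$. By (12) and the hypothesis $n\ge c'q\log^2T_0$, the relevant bound is at most $T_0^{-8}$.

For $i=1,2$, both $\|e^{tA^{(i)}}B_c\|$ and $\|Ce^{tA^{(i)}}\|$ are at most $n^2$. Passing from the grid points $j/D$ to an arbitrary $t\in[0,T]$ therefore costs at most $n^2/D\le T_0^{-8}$.

By Duhamel's formula, the difference of the step responses has the two expressions

$$C(\Phi_2(t)-\Phi_1(t))B_c=-\varepsilon\int_0^tCe^{(t-s)A^{(2)}}\,\Pi\Phi_1(s)B_c\,ds=-\varepsilon\int_0^tC\Phi_1(t-s)\Pi\,e^{sA^{(2)}}B_c\,ds .$$

Use the first if $q=p$ and the second if $q=m$. In either case the difference has norm at most $2\varepsilon Tn^2T_0^{-8}\le T_0^{-7}$ on $[0,T]$.

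Markov parameters are increments of the step response, so they differ by at most $2T_0^{-7}$. By (17), the two laws of the data are within total variation distance $1/3$.

No estimate is at distance less than $\varepsilon/4=\varrho/(12n)$ from both mean poles. The two error probabilities therefore sum to at least $2/3$, and one of them is at least $1/3$. ∎
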